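# A Direct Convergence Proof for Two-Step Trust-Region Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the global convergence theorem of Conn, Vicente, and Visweswariah for two-step trust-region algorithms. The theorem says that the gradients tend to zero under the following hypotheses: on the initial level set the objective is bounded below and has a uniformly continuous gradient; the model Hessians are bounded; the first step gives a fraction of Cauchy decrease; and the length of the second step is controlled by the trust radius or by the decrease it produces. The proof shows that every sufficiently late iteration whose gradient exceeds a fixed tolerance is successful, and then adds up one inequality. It needs no preliminary lim inf theorem and no subsequences.

For unrestricted second steps we obtain the lim inf result when the gradient is uniformly continuous on the level set or the iterates are bounded. An example shows that smoothness alone is not enough.

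**Keywords.** Trust regions, two-step algorithms, global convergence, Cauchy decrease.

**AMS subject classifications.** 49M37, 65K05, 90C30

## 1 Introduction

Some variables of an optimization problem can often be adjusted much more cheaply than the others. Conn, Vicente, and Visweswariah [2] exploit this by following each trust-region step with a second step, which lowers the objective but need not be related to the model. Such steps are called magical in [1], Section 10.4. The underlying problem is

$$\text{minimize}\quad f(y),\qquad y\in\mathbb R^n, \tag{1}$$

where we take $f$ to be continuously differentiable. The main convergence result of [2], its Theorem 3.2, gives conditions under which $\nabla f(y_k)\to0$ along the whole sequence of iterates. Our purpose is to prove that theorem more simply, with no added hypothesis.

The proof in [2] follows Moré [6] and Thomas [11] and has two stages. An argument by contradiction first gives $\liminf\|\nabla f(y_k)\|=0$. A second one, based on two interlaced subsequences, turns the lower limit into a limit. The simplest version of the second stage that we know is in Nocedal and Wright [7], Theorem 4.6, and goes back to Shultz, Schnabel, and Byrd [10]. It treats one-step methods with Lipschitz gradients, and bounds the gradient at an iterate in terms of the decrease in $f$ still to come. We borrow that idea. Their argument, however, still needs the first stage, in order to know that the iterates leave a certain ball. The recent analysis of Rieussec and Bastin [9] also has two stages.

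The first stage has been avoided for other algorithms. Curtis, Lubberts, and Robinson [3] do so by tying the radius to the norm of the gradient. Manns [5] treats a method in metric spaces that doubles the radius after a success, up to a cap, using nested subsequences and several cases. Neither rule is available in [2], where a success guarantees only that the radius does not decrease.

Our starting point is that, for a fixed $\epsilon>0$, rejections eventually cease at points where the gradient norm exceeds $\epsilon$. Along a late run of such points the radii therefore cannot decrease, and a single telescoping sum bounds both the number of iterations in the run and the distance traveled. These two bounds replace the two classical stages.

Section 2 recalls the algorithms, and Section 3 contains the complete proof. Section 4 deals with second steps of unrestricted length and corrects the statement of [2], Theorem 3.1. We close with some remarks in Section 5.

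## 2 Two-step trust-region algorithms

Steps are measured in an arbitrary norm $\|\cdot\|$, and gradients in the dual norm $\|\cdot\|_*$, so that $|g^\top s|\le\|g\|_*\|s\|$. Since all norms on $\mathbb R^n$ are equivalent, there is a $\nu>0$ with $g^\top g\ge\nu\|g\|\,\|g\|_*$ for all $g$. In the Euclidean case the two norms coincide and $\nu=1$.

Write $f_k=f(y_k)$ and $g_k=\nabla f(y_k)$. The model at $y_k$ is

$$m_k(y_k+s)=f_k+g_k^\top s+\tfrac12 s^\top H_ks .$$

A first step $\bar s_k$ and a second step $\hat s_k$ give rise to three reductions:

$$
\begin{aligned}
p_k&=f_k-m_k(y_k+\bar s_k) &&\text{(first step, predicted)},\\
a_k&=f_k-f(y_k+\bar s_k) &&\text{(first step, actual)},\\
d_k&=f(y_k+\bar s_k)-f(y_k+\bar s_k+\hat s_k) &&\text{(second step, actual)}.
\end{aligned}
$$

The two methods of [2] can be stated together.

**Algorithm 2.1 (Two-step trust-region algorithm – Greedy or conservative)**

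Choose $y_0$, $\Delta_0>0$, and $\alpha,\gamma\in(0,1)$. For $k=0,1,\dots$:

1. Choose $H_k$ and compute a first step with $\|\bar s_k\|\le\Delta_k$.
2. Compute a second step $\hat s_k$, possibly zero, with $d_k\ge0$.
3. Declare the iteration successful if
$$a_k+d_k>\alpha(p_k+d_k)\quad\text{(greedy version)},\qquad a_k>\alpha p_k\quad\text{(conservative version)}.$$
4. After a success, set $y_{k+1}=y_k+\bar s_k+\hat s_k$ and pick any $\Delta_{k+1}\ge\Delta_k$. After a rejection, set $y_{k+1}=y_k$ and $\Delta_{k+1}=\gamma\Delta_k$.

The tests in Step 3 are the ratio tests of [2], Algorithms 2.2 and 2.3, with the denominators cleared. In the conservative method we count each pass through the inner loop of [2] as an iteration, and take $\hat s_k=0$ when it is rejected.

Because $d_k\ge0$ and $\alpha<1$, both versions satisfy

$$f_k-f_{k+1}\ge\alpha(p_k+d_k)\qquad\text{if iteration $k$ is successful}, \tag{2}$$

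$$a_k\le\alpha p_k\qquad\text{if iteration $k$ is rejected}. \tag{3}$$

Nothing else about the tests will be used.

## 3 Global convergence of the two-step algorithms

We make the same three basic assumptions as [2].

**A1.** The function $f$ is bounded below on $\mathcal L=\{y: f(y)\le f(y_0)\}$.

**A2.** The sequence $\{H_k\}$ is bounded, so that for some $\sigma>0$ we have $|s^\top H_ks|\le\sigma\|s\|^2$ for all $k$ and $s$.

**A3.** The first step gives a fraction $\beta\in(0,1]$ of Cauchy decrease. That is,

$$p_k\ge\beta\,\bigl(f_k-m_k(y_k+s)\bigr)\quad\text{for every multiple $s$ of $g_k$ with }\|s\|\le\Delta_k .$$

Taking $s=0$ in A3 gives $p_k\ge0$. By (2) the sequence $\{f_k\}$ is nonincreasing, so the iterates lie in $\mathcal L$ and $f_k$ has a finite limit $f_*$. Define

$$\omega(r)=\sup\bigl\{\|\nabla f(z)-g_k\|_*:\ k\ge0,\ z\in\mathcal L,\ \|z-y_k\|\le r\bigr\}.$$

If $\nabla f$ is uniformly continuous on $\mathcal L$, then $\omega(r)\to0$ as $r\to0$.

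**Proposition 3.1** *Assume A1–A3 and that $\omega(r)\to0$ as $r\to0$. Let $\epsilon>0$ and $c=\beta\nu\epsilon/2$. There is an $N$ such that every iteration $k\ge N$ with $\|g_k\|_*>\epsilon$ is successful and satisfies*

$$f_k-f_{k+1}\ge\alpha(c\Delta_k+d_k). \tag{4}$$

**Proof:** Fix $R>0$ with $\omega(R)+\sigma R<(1-\alpha)c$, and consider any $k$ with $\|g_k\|_*>\epsilon$. Apply A3 to $s=-tg_k/\|g_k\|$ with $t=\min\{\Delta_k,R\}$. Since $\sigma t<c\le\nu\epsilon$,

$$p_k\ge\beta\bigl(\nu\epsilon t-\tfrac12\sigma t^2\bigr)\ge c\min\{\Delta_k,R\}. \tag{5}$$

*The iteration is successful if $\Delta_k\le R$.* Suppose it is rejected. By (3), the function $\psi(\tau)=f(y_k+\tau\bar s_k)+\alpha\tau p_k$ has $\psi(1)\ge\psi(0)$, so it attains its minimum over $[0,1]$ at some $\tau<1$. The point $z=y_k+\tau\bar s_k$ lies in $\mathcal L$, because $f(z)\le\psi(\tau)\le\psi(0)=f_k$. The definition of $p_k$ and (5) now give the contradiction

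$$
\begin{aligned}
0\le\psi'(\tau)&=(\nabla f(z)-g_k)^\top\bar s_k-\tfrac12\bar s_k^\top H_k\bar s_k-(1-\alpha)p_k\\
&\le\bigl(\omega(R)+\sigma R-(1-\alpha)c\bigr)\Delta_k<0 .
\end{aligned}
$$

*If $k$ is large, then $\Delta_k\le R$.* Suppose $\Delta_k>R$. The algorithm stays at $y_k$, multiplying the radius by $\gamma$, until it succeeds. As just shown, only radii above $R$ can be rejected there. So a success occurs, and it occurs with a radius above $\gamma R$. By (2) and (5) it lowers $f$ by at least $\alpha c\gamma R$. This is impossible for $k\ge N$ if $N$ is chosen with $f_N-f_*<\alpha c\gamma R$.

Thus for $k\ge N$ we have $\Delta_k\le R$, the iteration is successful, and (4) follows from (2) and (5). □

We can now prove [2], Theorem 3.2, for the greedy and conservative versions at once.

**Theorem 3.1** *Let $\{y_k\}$ be generated by Algorithm 2.1 under A1–A3, with $\nabla f$ uniformly continuous on $\mathcal L$. Suppose there are constants $c_1,c_2>0$ such that each successful iteration satisfies at least one of*

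$$d_k\ge c_1\|\hat s_k\|,\qquad\quad\|\hat s_k\|\le c_2\Delta_k. \tag{6}$$

*Then $\nabla f(y_k)\to0$. In particular, every limit point of $\{y_k\}$ is stationary.*

**Proof:** Fix $\epsilon>0$, and take $c$ and $N$ from Proposition 3.1. Either inequality in (6) gives $\|y_{k+1}-y_k\|\le(1+c_2)\Delta_k+d_k/c_1$. Set $C=\alpha^{-1}\max\{(2+c_2)/c,\ 1/c_1\}$. By the proposition, every $k\ge N$ with $\|g_k\|_*>\epsilon$ satisfies

$$\Delta_{k+1}\ge\Delta_k\qquad\text{and}\qquad\Delta_k+\|y_{k+1}-y_k\|\le C(f_k-f_{k+1}).$$

Let $l\ge i\ge N$. If $\|g_k\|_*>\epsilon$ for all $i\le k<l$, summing over these $k$ gives

$$(l-i)\,\Delta_i+\|y_l-y_i\|\le C(f_i-f_*). \tag{7}$$

For fixed $i$, the first term in (7) shows that $l$ cannot be arbitrarily large. Hence there is a first $l\ge i$ with $\|g_l\|_*\le\epsilon$. For this $l$, the second term shows that

$$\|g_i\|_*\le\|g_l\|_*+\|g_l-g_i\|_*\le\epsilon+\omega\bigl(C(f_i-f_*)\bigr).$$

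The right-hand side tends to $\epsilon$ as $i\to\infty$, and $\epsilon$ was arbitrary. □

**Remark 3.1** Several ingredients are classical. Inequality (5) is a crude form of Powell's estimate [8]; capping the trial length at $R$ removes the need to compute the Cauchy point or to separate cases by curvature. The facts that small radii succeed and that a rejection shrinks the radius by only a fixed factor underlie the usual lower bound on the radius ([1], Section 6.4). Here they are used to get an *upper* bound, which rules out late rejections at points with $\|g_k\|_*>\epsilon$. Bounding distance by decrease in $f$, as in (7), is common to [7], [10], [11], and Ekeland's principle [4].

**Remark 3.2** The segment from $y_k$ to $y_k+\bar s_k$ is not known in advance to lie in $\mathcal L$, so a Taylor estimate along it would need further justification. Minimizing $\psi$, as in the proof of Rolle's theorem, produces a point that lies in $\mathcal L$ automatically. Outside $\mathcal L$, only the continuity of $f$ is used.

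## 4 Second steps of unrestricted length

Proposition 3.1 does not involve (6), so it also gives a lim inf result for arbitrary second steps.

**Corollary 4.1** *Let $\{y_k\}$ be generated by Algorithm 2.1 under A1–A3. If $\nabla f$ is uniformly continuous on $\mathcal L$, or if $\{y_k\}$ is bounded, then $\liminf_{k\to\infty}\|g_k\|_*=0$. In the bounded case some limit point is stationary.*

**Proof:** In both cases $\omega(r)\to0$; in the second, this is because $\nabla f$ is uniformly continuous on compact subsets of the closed set $\mathcal L$. Suppose $\|g_k\|_*>\epsilon$ for all $k\ge i$, where we may take $i\ge N$. By Proposition 3.1, all these iterations succeed and each lowers $f$ by at least $\alpha c\Delta_i$, contradicting A1. The last assertion follows by compactness. □

Theorem 3.1 of [2] asserts the lim inf result under A1–A3 and continuous differentiability alone. In that generality it is false.

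**Example 4.1** Let $n=1$ and

$$f(y)=e^{-y}\,(2+\sin e^{y}),\qquad P=\{\log((2j+1)\pi): j=0,1,\dots\}.$$

The function $f$ is positive and infinitely differentiable, and $\inf_P f=0$. Since $f'(y)=\cos e^y-f(y)$, we have $f'<-1$ on $P$.

Start at $y_0\in P$ and take $H_k=0$. Whenever $y_k\in P$, the step $\bar s_k=\Delta_k$ minimizes the model over the trust region, so A1–A3 hold. As $f(y_k+\bar s_k)>0$, we can choose $\hat s_k$ so that $y_k+\bar s_k+\hat s_k\in P$ and $d_k>0$. Then $y_{k+1}\in P$ whether or not the iteration succeeds. Hence $|f'(y_k)|>1$ for every $k$.

The step that fails in [2] is the $o(\Delta_k)$ bound on the model error, which requires some uniformity along the iterates. In a one-step method, summable radii force the iterates to converge, and this supplies the uniformity. With unrestricted second steps they need not converge. The main theorem of [2] is unaffected, as Section 3 shows.

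## 5 Concluding remarks

The convergence theorem of [2] follows from one proposition and the sum (7). The argument dispenses with the separate lim inf theorem, the limit of the acceptance ratio, and the interlaced subsequences. It also needs no sums restricted to successful indices, since every iteration in (7) is successful.

The two conditions in (6) are handled together, and the one that holds may change from iteration to iteration, as happens in Algorithm 3.1 of [2]. Setting $\hat s_k=0$ gives a proof for the classical trust-region method under A1–A3 and uniform continuity of the gradient on the level set.
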